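# Asymptotically Minimal Source Delay Jitter in Critically Loaded PD-$f$ MANETs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Shen, Jiang and Li computed the source delay of a mobile ad hoc network (MANET) with packet dispatch limit $f$ (PD-$f$) and a drop-tail buffer. They observed a sharp peak in its standard deviation, or jitter. This paper asks how much jitter a better queue management policy could remove. We keep their IID mobility and Bernoulli traffic, set the generation rate equal to the service rate, and allow every causal rule for discarding and holding packets that serves in order and without preemption. As the permitted loss $\varepsilon$ tends to zero, we show that the least delay variance is given to leading order by a Brownian tracking problem with partial lookahead. Drop-tail is asymptotically optimal among policies with buffer $o(\varepsilon^{-2})$, although it needs a buffer only of order $\varepsilon^{-1}$. With a buffer of order $\varepsilon^{-2}$ it is strictly suboptimal. The limiting ratio of the optimal variance to the drop-tail variance is always at least $288\pi^3/\Gamma(1/6)^6\approx0.3002$, and this constant is sharp over the family of PD-$f$ MANETs.

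## I. Introduction

Source delay is the time a packet spends in the node that generated it. Gao, Shen, Jiang and Li [1] derived its distribution, mean and variance in PD-$f$ MANETs. In their numerical study, the jitter peaks at the same generation rate for all the buffer sizes shown. That rate appears to be the service rate of the source (see Section V), which is the highest rate at which the loss can be made arbitrarily small.

The source in [1] uses drop-tail: it never waits voluntarily, and it discards a packet only on overflow. It is natural to ask whether the large jitter is a fault of this rule. *At critical load, what is the least jitter that any source can achieve while losing at most a fraction $\varepsilon$ of its packets?*

For mean delay, holding packets back looks pointless. For jitter it is useful. A constant added to every delay costs no variance, and it lets the source see later traffic before it decides the fate of a packet. A causal source can therefore turn buffer space into lookahead.

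Our results concern critical load, in-order non-preemptive service, and the limit $\varepsilon\to0$.

- We show that the normalized optimal variance converges. The limit depends only on a scaled buffer size and on the share of the randomness that comes from packet generation.
- We show that $\varepsilon^{-2}$ is exactly the buffer scale at which drop-tail stops being optimal, and we find the first-order gain on that scale. With enough buffer, every PD-$f$ MANET can lower the variance by more than 19%.
- We determine the best lower bound on jitter times loss that holds for all PD-$f$ MANETs. It comes from an exact formula for total variation regularization of Brownian motion, which appears to be new.

Section II describes the model, and Section III develops the tracking problem. Section IV states the results on source delay, and Section V evaluates them in an example. Section VI discusses earlier work, and Section VII concludes. Proofs are in the appendices.

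## II. Preliminaries

### A. System Models

We use the network of [1]. It has $n$ nodes moving independently and uniformly over $m\times m$ cells, with equivalent-class medium access. A source generates a packet in each slot with probability $\lambda$. The packet is inserted at the end of the slot, after any departure. The local queue holds at most $M$ packets, including the one in service.

### B. PD-$f$ Scheme

While a packet is in service, each slot independently brings a transmission to its destination with probability $p_0$, a dispatch with probability $p_1$, or neither. These probabilities are given in [1, Lemma 1]. We assume $p_0,p_1>0$ and $p_0+p_1<1$.

The packet leaves when it is transmitted to its destination or dispatched for the $f$-th time. Service times are thus i.i.d., with exponential tails and mean $1/\mu$ slots, where
$$\mu=\frac{p_0}{1-\big(p_1/(p_0+p_1)\big)^f}.$$

**Throughout, $\lambda=\mu$, and time is measured in units of $1/\mu$ slots.** Packet $i$ is generated at time $a_i$ and has service time $S_i$. Both $S_i$ and $A_i=a_{i+1}-a_i$ have mean one. Put
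$$c_a^2=\operatorname{Var}A_i=1-\mu,\qquad c_s^2=\operatorname{Var}S_i,\qquad v=c_a^2+c_s^2,\qquad \gamma=c_a^2/v .$$

### C. Queue Management Policies

A *policy* may discard any packet that has not entered service, and it may postpone the start of a service. Retained packets are served one at a time, in order of generation and without interruption. Decisions may use the whole past and independent randomization.

Let $\chi_i$ indicate that packet $i$ is served. If it is served after waiting $w_i$, its source delay is $U_i=w_i+S_i$.

**Definition 1.** The loss and the delay variance of a policy are, respectively,
$$\limsup_{L\to\infty}\frac1L\sum_{i\le L}\Pr\{\chi_i=0\},\qquad 
\sigma_U^2=\inf_d\limsup_{L\to\infty}\frac{\sum_{i\le L}E[\chi_i(U_i-d)^2]}{\sum_{i\le L}E\chi_i}.$$
We write $\sigma_*^2(\varepsilon,M)$ for the infimum of $\sigma_U^2$ over policies with buffer $M\le\infty$ and loss at most $\varepsilon$.

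For drop-tail, $\sigma_U^2$ is the steady-state variance computed in [1].

## III. Tracking-Based Theoretical Framework

### A. Tracking Model

Waiting times follow the random walk with steps $S_i-A_i$. Idling pushes them up and discarding pushes them down, and the loss constraint limits the total amount of pushing. This suggests the following problem.

Let $B_1,B_2$ be independent standard Brownian motions, representing generation and service, and let
$$W=\sqrt\gamma\,B_1+\sqrt{1-\gamma}\,B_2 .$$
For a lookahead $b\in[0,\infty]$, let $\mathcal G_t$ be the completed $\sigma$-field generated by $B_1$ on $[0,t+b]$ and $B_2$ on $[0,t]$.

A *tracker* on $[0,T]$ is a right-continuous $\mathcal G$-adapted process $g$ with finite total variation $\mathrm{TV}(g)$. Its error and effort are
$$e_T(g)=\frac1TE\int_0^T(W-g)^2dt,\qquad u_T(g)=\frac1TE\Big[|g(0)|+\mathrm{TV}(g)+|W(T)-g(T)|\Big].$$
Define
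$$\kappa(\gamma,b)=\liminf_{T\to\infty}\ \inf\{e_T(g):u_T(g)\le1\}.$$

### B. Some Basic Results

We first solve the problem in which the whole path is known. For $h>0$, consider the Rudin–Osher–Fatemi energy [2]
$$F_T(h)=\min_g\Big\{\int_0^T(W-g)^2dt+h\,\mathrm{TV}(g)\Big\}.$$

**Lemma 1.** For fixed $h>0$, as $T\to\infty$,
$$EF_T(h)=\rho\,h^{2/3}\,T+O(\sqrt T),\qquad \rho=\frac{3\pi\,6^{1/3}}{\Gamma(1/6)^2}.$$

*Proof:* Appendix A.

Set
$$\kappa_*=\max_{h>0}\,(\rho h^{2/3}-h)=\frac{24\pi^3}{\Gamma(1/6)^6}\approx0.02502 .$$

**Lemma 2.** The function $\kappa$ has the following properties.

1. $\kappa(\gamma,b)\ge\kappa_*$ for all $\gamma$ and $b$, and $\kappa(\gamma,\infty)\to\kappa_*$ as $\gamma\to1$.
2. $\kappa(\gamma,b)\le\frac1{12}-\frac\gamma3\min\{b,\frac\pi{32}\}$.
3. $\kappa(\gamma,0)=\frac1{12}$, and $\kappa(\gamma,b)=\frac1{12}-\gamma b+O(b^{4/3})$ as $b\to0$.

*Proof:* Appendix B.

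## IV. Source Delay Analysis

### A. Variance under Drop-Tail

Our benchmark is the version for this model of the classical Brownian approximation of a finite queue [3].

**Lemma 3.** Let $\lambda=\mu$. As $M\to\infty$, drop-tail has loss $\sim v/(2M)$ and variance $\sigma_U^2\sim M^2/12$.

*Proof:* Appendix C.

Accordingly, define
$$K=\frac v{2\varepsilon},\qquad N=\frac{K^2}{v}=\frac{v}{4\varepsilon^2}.$$
The smallest drop-tail buffer with loss at most $\varepsilon$ is asymptotic to $K$. We denote its delay variance by $\sigma_{\rm DT}^2(\varepsilon)\sim K^2/12$.

### B. Minimum Variance of Source Delay

**Theorem 1.** Fix a PD-$f$ MANET with $\lambda=\mu$. Let $\varepsilon\to0$, and let $M=M(\varepsilon)\le\infty$ satisfy $\liminf M/K>1$ and $M/N\to b\in[0,\infty]$. Then
$$\sigma_*^2(\varepsilon,M)/K^2\longrightarrow\kappa(\gamma,b).$$

*Proof:* Appendix D.

**Theorem 2.** Under the assumptions of Theorem 1, the limit $\mathcal R=\lim\sigma_*^2(\varepsilon,M)/\sigma^2_{\rm DT}(\varepsilon)$ exists and has the following properties.

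1. $\mathcal R=1$ if and only if $b=0$. As $b\to0$, $\mathcal R=1-12\gamma b+O(b^{4/3})$.
2. If $b\ge\pi/32$, then $\mathcal R\le1-\pi\gamma/8\le1-\pi/16\approx0.804$.
3. $\mathcal R\ge288\pi^3/\Gamma(1/6)^6$ for every $b$. Equivalently,
$$\lim_{\varepsilon\to0}\frac{\varepsilon\,\sigma_*(\varepsilon,M)}{c_a^2+c_s^2}\ \ge\ \frac{\sqrt{6\pi^3}}{\Gamma(1/6)^3}\approx0.0791. \tag{1}$$
For $b=\infty$, the infimum of the left side over all PD-$f$ MANETs equals the right side.

*Proof:* Appendix E.

**Remark 1.** For drop-tail, the quantity corresponding to (1) is $1/(4\sqrt3)\approx0.1443$. The improvement has a price: the policies we construct have mean delay of order $\varepsilon^{-2}$, compared with $\varepsilon^{-1}$ for drop-tail.

**Remark 2.** For $0<b<\infty$ we have $K^2\gamma b\sim c_a^2M$. To first order in $b$, each buffer place therefore removes the variance of one inter-generation time.

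## V. Numerical Results

Consider the scenario in which [1] reports the peak: $n=200$, $m=16$, dispatch probability $q=0.6$ and $f=3$. The guard factor is not stated there, and we take $\Delta=1$. Then $\mu\approx0.00235$, close to the reported peak at $\lambda=0.0025$. Also $v\approx1.378$ and $\gamma\approx0.724$.

For $\varepsilon=0.01$ the leading-order formulas give the following values.

| Policy | Buffer | Jitter in slots |
|---|---|---|
| Drop-tail | $K\approx69$ | $8478$ |
| Optimal | $\pi N/32\approx338$ | at most $7172$ |
| Optimal | unlimited | at least $4645$ |

These are evaluations of limits, not simulations. We do not prove a rate of convergence.

## VI. Related Works

### A. Delay and Jitter in Queues

The analysis in [1] is exact for every load and buffer size, but it treats one policy. Berger and Whitt [3] studied the Brownian approximation of finite queues. Kingman [4] showed that first-come-first-served minimizes the waiting time variance among service orders in a queue without loss or voluntary idling. Holding packets to reduce jitter is the principle of the regulators of Mansour and Patt-Shamir [5]. Their guarantees are worst-case, and their regulator can release a packet at will.

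Spencer, Sudan and Xu [6] showed that future information can greatly reduce the mean queue length in admission control. Bray [7] recently determined the order of the lookahead needed in an overloaded loss system. In those models the lookahead is supplied from outside. Here the source creates it, and it never covers future service.

### B. Tracking of Brownian Motion

The value $1/12$ without lookahead is classical singular control; see Karatzas [8], and [9] for general adapted tracking. Lifshits and Setterqvist [10] compared offline and adapted approximation of Brownian motion under a uniform error constraint. The least total variation under such a constraint is the truncated variation, studied by Łochowski and Miłoś [11]. Dunlap [12] studied a related penalized variation. Step 2 of Appendix A uses the connection between these quantities and two-sided reflection.

We also use the level-set description of total variation minimizers [13], the stable law of Brownian additive functionals at inverse local time [14], and known facts on reflected and stable processes [15], [16]. We are not aware of an earlier evaluation of $\rho$ or $\kappa_*$, or of the optimal tradeoff in Theorems 1 and 2.

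## VII. Conclusion

At critical load, the jitter of a PD-$f$ source is at least of order $1/\varepsilon$ under every policy considered here. Drop-tail has the best constant until the buffer reaches order $\varepsilon^{-2}$. From then on, holding packets helps, up to the sharp universal limit (1). We have not found a closed form for $\kappa(\gamma,b)$ when $0<\gamma<1$ and $b>0$. Other loads and correlated mobility are also left open.

## Appendix A: Proof of Lemma 1

**Step 1: level sets.** For $y\in\mathbb R$, put $I(t)=\int_0^t(W(t')-y)\,dt'$. For a step function $s:[0,T]\to\{\pm1\}$ with $\#s$ sign changes, let
$$C_y(s)=\int_0^T(|dI|-s\,dI)+h\,\#s,\qquad \Phi_T(y)=\inf_sC_y(s).$$
For real $w$ and $g$,
$$(w-g)^2=\int\big(|w-y|-\operatorname{sgn}(g-y)(w-y)\big)\,dy.$$
With the coarea formula, this shows that the energy of $g$ is $\int C_y(\operatorname{sgn}(g-y))\,dy$.

The level-set theorem [13] states that, for the minimizer $g$, each set $\{g>y\}$ minimizes $h\operatorname{Per}(\mathcal E)+2\int_{\mathcal E}(y-W)$ over $\mathcal E\subset(0,T)$, with perimeter relative to $(0,T)$. This functional differs from $C_y(2\cdot\mathbf 1_{\mathcal E}-1)$ by a term independent of $\mathcal E$. Hence
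$$F_T(h)=\int\Phi_T(y)\,dy. \tag{2}$$
Note that $\Phi_T(y)=0$ unless $W$ hits $y$ by time $T$.

**Step 2: reflection.** Let $R$ be the two-sided Skorokhod reflection of $I$ in $[-h/2,h/2]$, started at $0$. It is Lipschitz on $[0,T]$. Almost everywhere, either $dR=dI$, or $R$ is at a boundary, $dR=0$ and $dI$ points outward.

Integration by parts gives $\int s\,dR\le h+h\,\#s$. Therefore
$$C_y(s)\ge\int(|dR|-s\,dR)+h\,\#s\ge \mathrm{TV}(R)-h .$$

For the reverse bound, let $s(t)$ be the sign of the first boundary that $R$ visits in $[t,T]$. Keep $s$ constant after the last visit, or throughout if there is none. Then $s\,dI=|dI|$ at the boundaries. Each change from $+$ to $-$ occurs at $R=h/2$, and each opposite change at $R=-h/2$. So $\int s\,dR\ge h\,\#s-h$, and we conclude that
$$|\Phi_T(y)-\mathrm{TV}(R)|\le h. \tag{3}$$

**Step 3: excursion areas.** Let $\Lambda^y$ be the local time of $W$ at $y$, normalized as an occupation density, and let $\tau_l$ be its right-continuous inverse. The signed areas of the excursions of $W-y$ form a symmetric Poisson point process indexed by $l$.

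To find its intensity (cf. [14]), take $y=0$ and $\theta>0$. The function $\varphi(x)=\mathrm{Ai}((2\theta)^{1/3}x)/\mathrm{Ai}(0)$ solves $\varphi''=2\theta x\varphi$. By the Itô–Tanaka formula,
$$\varphi(W_t^+)\exp\Big(-\theta\int_0^tW^+-\tfrac12\varphi'(0)\Lambda^0_t\Big)$$
is a local martingale, and it is bounded up to $\tau_l$. The positive areas thus have Laplace exponent
$$-\tfrac12\varphi'(0)=\frac{6^{1/3}\,\Gamma(2/3)}{2\,\Gamma(1/3)}\,\theta^{1/3}.$$
Since $\int_0^\infty(1-e^{-\theta x})x^{-4/3}dx=3\Gamma(2/3)\theta^{1/3}$, the intensity is
$$c\,|x|^{-4/3}dx,\qquad c=\frac{6^{1/3}}{6\,\Gamma(1/3)}.$$
The function $I$ is monotone during each excursion. Hence $\tilde R_l=R(\tau_l)$ is a symmetric $\frac13$-stable process reflected in $[-h/2,h/2]$, and the variation of $R$ over an excursion is the absolute value of the corresponding jump of $\tilde R$.

**Step 4: the stationary rate.** We use two known facts.

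- For a Lévy process reflected in $[0,h]$, the stationary probability of $[x,h]$ equals the probability that the free process, started at $0$, leaves $[x-h,x)$ upward [15].
- A symmetric stable process of index $\beta$, started at $z\in(0,1)$, leaves $(0,1)$ upward with probability equal to the $\mathrm{Beta}(\beta/2,\beta/2)$ distribution function at $z$ [16].

Together they show that $\tilde R/h+\frac12$ has stationary law $\mathrm{Beta}(\frac16,\frac16)$.

We have $\int_0^\infty\min\{x,z\}\,x^{-4/3}dx=\frac92z^{2/3}$. So, in state $x$, the variation of $\tilde R$ has compensator rate
$$\psi(x)=\tfrac92c\,\big[(h/2-x)^{2/3}+(h/2+x)^{2/3}\big].$$
Using $\mathrm B(\frac56,\frac16)=2\pi$, its stationary mean is
$$\bar\psi=9c\,h^{2/3}\,\frac{\mathrm B(5/6,1/6)}{\mathrm B(1/6,1/6)}=\rho h^{2/3}.$$

**Step 5: integration over levels.** A free jump larger than $h$ couples all initial states of $\tilde R$. Hence $\Psi(x)=\int_0^\infty(E_x\psi(\tilde R_l)-\bar\psi)\,dl$ is bounded, and $\Psi(\tilde R_l)+\int_0^l(\psi(\tilde R)-\bar\psi)$ is a martingale.

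The variable $\Lambda_T^y$ is an integrable stopping time for the time-changed filtration. We apply optional stopping and the compensation formula at this time. The path before the first hit of $y$, and the excursion straddling $T$, each affect $\mathrm{TV}(R)$ by at most $h$. With (3), we obtain
$$|E\Phi_T(y)-\bar\psi\,E\Lambda_T^y|\le C\,\Pr\{W\text{ hits }y\text{ by time }T\},$$
where $C$ depends only on $h$. Now integrate over $y$ and use (2). Since $\int\Lambda_T^y\,dy=T$ and the expected range of $W$ is $O(\sqrt T)$, the lemma follows. ∎

## Appendix B: Proof of Lemma 2

**Slack in the constraint.** Let $g^0$ be the regulator for which $W-g^0$ is the reflection of $W$ in $[-1,1]$. Then $e_T(g^0)\le1$, and Itô's formula for $(W-g^0)^2$ gives $u_T(g^0)\le\frac12+\frac1T$. Both $e_T$ and $u_T$ are convex. Replacing $g$ by $(1-\theta)g+\theta g^0$ with small $\theta$ therefore shows:

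(S) The value $\kappa$ is unchanged if the constraint is replaced by $u_T\le1+o(1)$ or by $u_T<1$.

**Part 1.** Every tracker satisfies $e_T+hu_T\ge EF_T(h)/T$. Lemma 1 then gives $\kappa\ge\kappa_*$.

Let $g_h$ be the minimizer for the path $B_1$ at $h=(2\rho/3)^3$. For that path,
$$F_T(h')\le F_T(h)+(h'-h)\,\mathrm{TV}(g_h).$$
Take expectations, divide by $T$, let $T\to\infty$, and then let $h'\to h$ from each side. This gives $E\,\mathrm{TV}(g_h)/T\to\frac23\rho h^{-1/3}=1$. The error therefore tends to $\rho h^{2/3}-h=\kappa_*$. The minimizer stays within the range of the path, so the endpoint terms in $u_T$ tend to zero.

Put $x=\sqrt{1-\gamma}$ and suppose $x\le\frac12$. Track $B_1$ by $g_h$ and $B_2$ by its own regulator for $[-1,1]$. The resulting tracker of $W$ has limiting effort at most $1+x$ and limiting error at most $(\sqrt{\kappa_*}+x)^2$. Mixing it with $g^0$ at weight $2x$ gives
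$$\kappa(\gamma,\infty)\le(\sqrt{\kappa_*}+x)^2+2x .$$

**Part 2.** For finite $\delta\in[0,b]$, set
$$D(t)=\sqrt\gamma\,\big(B_1(t+\delta)-B_1(t)\big),\qquad X=W+D-D(0). \tag{4}$$
Then $X$ is adapted and has the law of a standard Brownian motion. Let $Y$ be its reflection in $[-\frac12,\frac12]$, and take $g=X-Y+D(0)$, so that $W-g=Y-D$. Itô's formula for $Y^2$ gives $u_T(g)\le1+o(1)$.

For $t\ge\delta$, Gaussian regression gives $E[D(t)\mid X]=\gamma(X(t)-X(t-\delta))$. Hence
$$E(W(t)-g(t))^2=EY(t)^2+\gamma\delta-2\gamma\,E\big[Y(t)(X(t)-X(t-\delta))\big].$$
The law of $Y(t)$ tends to the uniform law, so $EY(t)^2\to\frac1{12}$.

Let $\phi(s,y)=E_yY(s)$. Then
$$Y(t)=\phi(\delta,Y(t-\delta))+\int_{t-\delta}^t\partial_y\phi(t-s,Y(s))\,dX(s).$$
Consequently $E[Y(t)(X(t)-X(t-\delta))]$ tends to
$$\int_0^\delta\big[\phi(s,\tfrac12)-\phi(s,-\tfrac12)\big]ds\ \ge\ \int_0^\delta\big(1-2\sqrt{2s/\pi}\big)\,ds .$$
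The inequality holds because $Y$ is, in law, a folded Brownian motion, so that $E|Y(s)-Y(0)|\le\sqrt{2s/\pi}$. By (S),
$$\kappa(\gamma,b)\le\tfrac1{12}-\gamma\delta\big(1-\tfrac83\sqrt{2\delta/\pi}\big). \tag{5}$$
Taking $\delta=\min\{b,\pi/32\}$ proves part 2.

**Part 3.** The upper bound is (5) with $\delta=b$. For the lower bound, let $0\le b\le1$ and let $g$ be a tracker with $u_T\le1$. We may assume $e_T\le1$. Use (4) with $\delta=b$, which makes $X$ a $\mathcal G$-Brownian motion. Put $Z=W-g$, and now let
$$Y=Z+D=X+D(0)-g.$$

Let $V$ be the even function with $V(0)=0$ and $V''(y)=2(\frac14-y^2)^+$. Then $|V'|\le\frac16$, and Itô's formula gives
$$E\int_0^T(\tfrac14-Y^2)\,dt\le\tfrac16E\big[\mathrm{TV}(g)+|Y(T)|\big]\le\tfrac T6+O(1).$$
Thus $E\int_0^TY^2dt\ge T/12-O(1)$. This settles $b=0$, as in [8].

For $t\ge b>0$, put $G(t)=g(t)-g(t-b)$. We have $Y(t)=Y(t-b)+X(t)-X(t-b)-G(t)$, and $D(t)$ is independent of $\mathcal G_{t-b}$. Therefore $E[Y(t)D(t)]=\gamma b-E[G(t)D(t)]$, and
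$$EZ(t)^2=EY(t)^2-\gamma b+2E[G(t)D(t)] .$$
The bounds $u_T\le1$ and $e_T\le1$ give $\int_b^TE|G|\le bT$ and $\int_b^TEG^2\le9T$. Splitting at $|D|=b^{1/3}$, we get
$$\int_b^TE|GD|\,dt\le b^{4/3}T+3T\,E\big[D(0)^2;\,|D(0)|>b^{1/3}\big]^{1/2}=O(b^{4/3})\,T .$$
Finally, $E\int_0^b|Y^2-Z^2|\,dt=O(\sqrt T)$ by Cauchy–Schwarz. Dividing by $T$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

Let $x_k$, $0\le k<M$, be the stationary probability that a departure leaves $k$ packets behind, counted before any insertion in that slot. Let $\tilde S$ be a service time in slots. Given $\tilde S$, let $Y\sim\mathrm{Bin}(\tilde S,\mu)$ and $Y'\sim\mathrm{Bin}(\tilde S-1,\mu)$. Then $EY=1$, $EY'=1-\mu$ and $E[Y(Y-1)]=v$.

Balancing the crossings between $\{0,\dots,k-1\}$ and its complement gives
$$x_k\Pr\{Y=0\}=x_0\Pr\{Y'\ge k\}+\sum_{j=1}^{k-1}x_j\Pr\{Y\ge k-j+1\},\qquad 1\le k<M .$$
The ratios $x_k/x_0$ thus solve a proper aperiodic renewal equation that does not involve $M$. By the renewal theorem they tend to $2(1-\mu)/v$. It follows that $(1-\mu)x_0\sim v/(2M)$, and that the law of $k/M$ tends to the uniform law on $[0,1]$.

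The mean time between departures is $1+(1-\mu)x_0$, which gives the stated loss. By level crossing, an accepted packet finds $k$ packets with probability $x_k$. Its delay is then a sum of $k$ independent service times and one further term that is stochastically at most a service time. Hence $U/M$ tends to the uniform law together with its first two moments. ∎

## Appendix D: Proof of Theorem 1

Slot outcomes are i.i.d. We may therefore give each packet its own sequence of outcomes, revealed only during its service, and count the outcomes of idle slots as part of the randomization. Then $S_i$ is defined for every packet. The pair $(\chi_i,\chi_iw_i)$ is a function of the generation times, the randomization and the sequences of packets $j<i$. In particular, it is independent of $S_i$.

For a starting index $i_0$, define
$$\sqrt\gamma\,B_1^K(t)=\frac1K\sum_{j=i_0}^{i_0+\lfloor Nt\rfloor-1}(1-A_j),\qquad \sqrt{1-\gamma}\,B_2^K(t)=\frac1K\sum_{j=i_0}^{i_0+\lfloor Nt\rfloor-1}(S_j-1). \tag{6}$$
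By Donsker's theorem, $(B_1^K,B_2^K)\Rightarrow(B_1,B_2)$. Note also that $\varepsilon N=K/2$.

Given $\delta>0$ and variables $\zeta_0,\dots,\zeta_\ell$, write $T=\ell\delta$ and
$$\xi_k=\zeta_{k-1}+W(k\delta)-W((k-1)\delta)-\zeta_k,\qquad 1\le k\le\ell .$$
A superscript $K$ denotes the corresponding prelimit quantity.

### 1) Lower bound

Suppose that, along a sequence $\varepsilon\to0$, feasible policies have $\sigma_U^2/K^2\to e<\infty$. For each policy, choose a center $d$ and a large $L$, and let $i_0$ be independent and uniform on $\{1,\dots,L\}$. By Definition 1, we can make these choices so that, uniformly in $0\le j\le K^3$,
$$\Pr\{\chi_{i_0+j}=0\}\le(1+o(1))\varepsilon,\qquad E[\chi_{i_0+j}(w_{i_0+j}-d)^2]\le(e+o(1))K^2. \tag{7}$$
Fix $\delta$ and $\ell$, and put $i_k=i_0+\lfloor Nk\delta\rfloor$.

*The buffer limits the lookahead.* If $b<\infty$, let $J=M+\lceil K^{3/2}\rceil$, and let $\mathcal E_k$ be the event that packet $i_k$ enters service before time $a_{i_k+J}$. If the packet is served but $\mathcal E_k$ fails, then at least $J-M$ of the next $J-1$ packets have been discarded. By (7) and Markov's inequality, this has probability $O(\varepsilon J/K^{3/2})=o(1)$. If $b=\infty$, let $\mathcal E_k=\{\chi_{i_k}=1\}$. In both cases $\Pr(\mathcal E_k)\to1$.

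Let $\zeta_k^K=(w_{i_k}-d)/K$ on $\mathcal E_k$, and $\zeta_k^K=0$ otherwise. Along a subsequence, these variables converge in law jointly with (6). The limits satisfy $E\zeta_k^2\le e$.

The variable $\zeta_k^K$ does not depend on $S_j$ for $j\ge i_k$. When $b<\infty$, it also does not depend on $A_j$ for $j\ge i_k+J$, and $J/N\to b$. Independence passes to weak limits. So $\zeta_k$ and $\mathcal G_{k\delta}$ are jointly independent of the remaining Brownian increments. Therefore $\bar\zeta_k=E[\zeta_k\mid B_1,B_2]$ is $\mathcal G_{k\delta}$-measurable.

*The loss limits the effort.* Services do not overlap. On $\mathcal E_{k-1}\cap\mathcal E_k$ we thus have
$$K\xi_k^K\le\sum_{i_{k-1}\le j<i_k}(1-\chi_j)S_j .$$
The right side has mean at most $(1+o(1))\varepsilon N\delta$. Fatou's lemma gives $E\xi_k^+\le\delta/2$. Since $|x|=2x^+-x$ and $\sum_k\xi_k=\zeta_0+W(T)-\zeta_\ell$,
$$\sum_kE|\xi_k|\le T+2\sqrt e .$$

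Define $g(t)=W(k\delta)-\bar\zeta_k$ with $k=\lfloor t/\delta\rfloor$. This is a tracker, and Jensen's inequality gives
$$u_T(g)\le1+4\sqrt e/T,\qquad e_T(g)\le(\sqrt e+\sqrt\delta)^2 .$$
Let $\ell\to\infty$, apply (S), and then let $\delta\to0$. This yields $e\ge\kappa(\gamma,b)$.

### 2) Upper bound

If $b=0$, drop-tail with $(1+o(1))K$ places suffices, by Lemmas 2 and 3. Assume now that $b>0$, and fix $\eta>0$.

*Simple targets.* We claim that there are $\delta\le\eta$, an integer $\ell$, and variables $\zeta_k$ with $\zeta_0=\zeta_\ell=0$ such that
$$\frac1\ell\sum_{k<\ell}E\zeta_k^2<\kappa(\gamma,b)+\eta,\qquad \sum_{k=1}^\ell E|\xi_k|<\ell\delta. \tag{8}$$
Moreover, each $\zeta_k$ is a bounded continuous function of finitely many of the Brownian values that generate $\mathcal G_{k\delta}$.

Indeed, (S) provides a tracker with $e_T<\kappa+\eta$ and $u_T<1$. Truncating it at a high level preserves both inequalities, by dominated convergence. On a fine grid, set $\zeta_k=W(k\delta)-g(k\delta)$ for $0<k<\ell$. The first expression in (8) converges to $e_T$ as the grid is refined, and the second is at most $Tu_T$. Finally, approximate each $\zeta_k$ in $L^2$ by a function of the stated kind.

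Only finitely many Brownian values are used. If $b=\infty$, we may therefore reduce $b$ to a finite value and leave the remaining buffer unused. So assume $M\sim bN$ with $0<b<\infty$.

*The policy.* Put $d=M-K^{3/2}$ and $H=K^{5/4}$. Divide the packets into batches of $\lfloor\delta N\rfloor$, and the batches into frames of $\ell$.

Consider batch $k\in\{0,\dots,\ell-1\}$ of a frame, with first packet $i$. Let $\zeta_k^K$ be the function $\zeta_k$ evaluated on the walks (6), started at the first packet of the frame. In this evaluation, freeze the service walk at index $i$ and the generation walk at index $i+\lfloor M-2K^{3/2}\rfloor$. The freezing does not affect the joint weak limit.

For a discarded packet, the source simulates an independent service time, which we now call $S_j$. The sequence $(S_j)$ remains i.i.d. and independent of the generation times, because $\chi_j$ is determined by those times and by the variables of earlier packets.

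The source follows three rules. Rounding to slots causes errors of $O(1)$.

1. Discard a packet on overflow, or if it is still waiting at age $d+H$.
2. Wait until all earlier batches have left and the time is at least $a_i+d-H$. Then set $z=d+K\zeta_k^K$, or $z=d$ if the required data are not yet available. Discard the packets of the batch that are older than $z$.
3. Start the first remaining packet of the batch when its age reaches $z$. Start each later one as soon as possible.

This policy is causal and respects the buffer.

*A typical pair of batches.* Take two consecutive batches, with first packets $M<i'<i$. Call the pair *good* if both of the following hold.

- All sums of $A_j-1$, and of $S_j-1$, over index intervals within distance $M$ of the two batches are at most $K^{9/8}$ in absolute value.
- $S_j\le K+\mu(i'-j)$ for all $j<i'$.

The first condition involves $O(K^2)$ indices, and all variables have exponential tails. By Bernstein's inequality and a union bound, the pair fails to be good with probability smaller than every power of $1/K$, uniformly in $i'$. The batch sizes and the waits are always $O(K^2)$, so this event contributes negligibly below.

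Suppose the pair is good and $K$ is large. Any $M$ consecutive packets in the relevant range span a time at least $M-1-K^{9/8}>d+H+1$. By rule 1, no packet of the pair meets a full buffer. The data for rule 2 are available, because $M-2K^{3/2}+K^{9/8}<d-H$.

For $j<i'$ we have $a_{i'}-a_j\ge\mu(i'-j)$. By rule 1, all such packets have left by time $a_{i'}+d+H+K+O(1)$. The target of the first batch is $z=d+O(K)$. So its first served packet $i''$ satisfies $i''\le i'+2H$ and waits $z+O(1)$. By induction, each later packet $j$ of this batch waits
$$w_j=z+\sum_{i''\le r<j}(S_r-A_r)+O(1). \tag{9}$$
Indeed, this quantity stays within $H/2$ of $d$, so the packet has already been generated and has not expired. For $j=i$, the right side of (9) is the age of packet $i$ when the first batch ends. Rule 2 is applied to the second batch at that moment.

*Loss.* Let the first batch have number $k-1$, where $1\le k\le\ell$. The case $k=\ell$ is covered because $\zeta_\ell=\zeta_0=0$. The discarded packets of the second batch are those generated in $[a_i,a_i+x)$, where
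$$x=K\xi_k^K-\sum_{i'\le r<i''}(S_r-A_r)+O(1)\le H .$$
By Doob's inequality, the maximal fluctuation of either unscaled walk over $2H$ steps has $L^2$ norm $O(\sqrt H)=o(K)$. The variables $\xi_k^K$ are bounded in $L^2$ and converge in law to $\xi_k$. The expected number of discards is therefore $K(E\xi_k^++o(1))$.

Since $\sum_kE\xi_k=0$, (8) gives $\sum_kE\xi_k^+<\ell\delta/2$. For large $K$, the loss is thus below $K/(2N)=\varepsilon$.

*Variance.* By (9) and the same use of Doob's inequality, each packet $j$ of a batch with number $k$ satisfies
$$\|\chi_j(U_j-d)\|_2/K\le\|\zeta_k\|_2+\sqrt\delta+o(1).$$
Averaging over a frame and using (8), we obtain
$$\limsup\sigma_U^2/K^2\le\big(\sqrt{\kappa(\gamma,b)+\eta}+\sqrt\eta\big)^2 .$$
Letting $\eta\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 2

Theorem 1 and Lemma 3 give $\mathcal R=12\kappa(\gamma,b)$. By Lemma 2, it remains to show that $\gamma\ge\frac12$ in every PD-$f$ MANET, and that $\gamma$ can be arbitrarily close to $1$.

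Let $\tilde S$ be a service time in slots. Completed dispatches can only shorten the remaining service, so $E(\tilde S-k)^+\le E\tilde S\cdot\Pr\{\tilde S>k\}$. Summing over $k\ge0$ gives $E[\tilde S(\tilde S+1)]/2\le(E\tilde S)^2$. This says that $c_s^2\le1-\mu=c_a^2$, so $\gamma\ge\frac12$.

Now fix $n$, $q$, $f$ and the guard factor, and let $m\to\infty$. We have $p_0\le9/m^2\to0$, since the destination must be in range. By [1, Lemma 1],
$$p_1=\frac{q(m^2-9)}{\alpha^2(n-1)}\big\{1-(1-m^{-2})^{n-1}\big\}\longrightarrow p=\frac q{\alpha^2},$$
where the medium access parameter $\alpha$ is eventually constant. So $\tilde S$ converges, with all its moments, to a sum of $f$ independent geometric variables with parameter $p$. Consequently
$$\frac{c_s^2}{c_a^2}\to\frac{1-p}{f-p}\le\frac1f .$$
Taking $f$ large and then $m$ large makes $\gamma$ as close to $1$ as desired. ∎
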